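# Near-Monotonicity of UCB Tree Search with Non-Deterministic State Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Monte Carlo Tree Search (MCTS) bound the distance of the root value from its limit, which can take doubly exponentially many simulations to approach. We ask whether more search can make the value worse in the meantime. Consider a stochastic tree of height $H$ with $K$ actions per node, and suppose that $n$ simulations have built $M$ nodes. For the standard polynomial bonus, we prove that with high probability the root value never again falls by more than $O((KHM/n)^{1/4})$ plus a sampling term with sub-Gaussian tails. No action gaps or transition probabilities enter the bound, and all four exponents are optimal. For the logarithmic bonus, the bound is $\tilde O(\sqrt{HM/n})$. An early loss, in contrast, can last: MCTS can stay worse than uniformly random play for doubly exponentially many simulations.

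## Introduction

MCTS plans by running an Upper Confidence Bound (UCB) rule at every decision node of a tree (Kocsis and Szepesvári 2006). It is used as an anytime algorithm, on the understanding that a larger budget gives a better answer. Shah, Xie, and Xu (2020) proved that its root value concentrates around the optimum when the exploration bonus is polynomial. Cömer, Blüml, Derstroff, and Kersting (2025) carried this argument through random transitions.

Cömer et al. open with a FrozenLake experiment in which performance rises with the budget. They ask whether this is an accident, and they offer their concentration theorem as the reason it is not. Concentration around a limit, however, does not order two budgets that are both far from that limit. Approaching it can take doubly exponentially many simulations in the height, even on a tree of linear size (Orseau and Munos 2024). This leaves a basic question open: *how much of the value it has already reached can MCTS lose by searching longer?*

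We show that the answer depends on the budget per node of the tree built so far. Theorem 1 bounds every future loss by a quantity that can be read off the current tree. Theorem 2 matches its leading term up to a factor of order $(\ln H)^{1/4}$. Theorem 3 shows that a constant loss can occur before the bound takes effect and then persist for a doubly exponential time.

After the preliminaries, we state these results and sketch the main proof. We then turn to implications and related work. The appendix contains complete proofs.

## Preliminaries

### Multi-Armed Bandit Problems (MABs)

**Upper Confidence Bound.** After $t$ rounds, UCB chooses an arm $i$ that maximizes the *index*

$$\bar X_{i,s}+B_{t,s},$$

where $s$ is the number of pulls of $i$ and $\bar X_{i,s}$ is their mean reward. We set $B_{t,0}=\infty$ and break ties uniformly at random. The *standard bonus* is

$$B_{t,s}=c\,t^{1/4}s^{-1/2},\qquad c>0. \tag{1}$$

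It gives the best rate in the analysis of Shah et al., and Cömer et al. run it with $c=2$.

### Monte Carlo Tree Search (MCTS)

A simulation walks from the root to a leaf, using UCB at each decision node with that node's own counts. The leaf's reward is credited to every node on the path. We write $S_v(t)$ for the sum of the first $t$ rewards credited to $v$, and $\bar X_{v,t}=S_v(t)/t$. The root value after $n$ simulations is $\bar X_n$.

The *visit-count policy* $\pi_n$ chooses arms in proportion to their counts after $n$ simulations, and uniformly at unvisited nodes. Its true expected reward is $V(\pi_n)$.

### Regret and Drawdown

Regret compares $\bar X_n$ with the optimum. We compare it with its own future through the *drawdown*

$$\mathrm{Drop}_n=\sup_{m\ge n}\,(\bar X_n-\bar X_m).$$

## Theoretical Analysis

**Non-deterministic search problem.** Every path of the tree has at most $H\ge2$ nodes. A decision node $x$ has $K_x\le K$ children, called arms. A chance node has at most countably many children and samples one with fixed probabilities. A leaf samples a reward from a fixed distribution.

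**Assumptions.** Rewards lie in $[0,1]$, and all draws are independent. Optimal actions need not be unique.

Let $M_n$ count the nodes that, after $n$ simulations, have been visited or are arms of a visited decision node. For $\delta\in(0,1)$, put

$$\nu_n=\sqrt{\frac{H\,\big(M_n\ln(2n)+\ln(1/\delta)\big)}{n}}.$$

**Theorem 1.** *Let the bonuses be nonnegative and possibly node-dependent, and let ties be broken by any rule. With probability at least $1-\delta$, the following hold for all $n\ge1$ at once. The conditions on $B_{t,s}$ concern $s\ge1$.*

1. *(Standard bonus) If $B_{t,s}\le c\,t^{1/4}s^{-1/2}$, then*
$$\mathrm{Drop}_n\le 3c\left(\frac{KHM_n}{n}\right)^{1/4}+10\nu_n.$$
2. *(Logarithmic bonus) If $B_{t,s}\le c\sqrt{\ln t/s}$, then $\mathrm{Drop}_n\le(c+10)\nu_n$.*
3. *(General exponents) If $B_{t,s}\le c\,t^as^{\eta-1}$ with $a\ge0$, $\eta>0$ and $\kappa=1-\eta-a>0$, then*
$$\mathrm{Drop}_n\le cK^aH^{1-\kappa}(M_n/n)^\kappa+10\nu_n.$$
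4. *(Policy value) For any bonus, $|V(\pi_n)-\bar X_n|\le5\nu_n$.*

With $a=\alpha/\xi$, part 3 covers the exponents admitted by Cömer et al. The leading term in part 1 cannot be improved by more than a logarithmic factor.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $c>0$, $C\le K\le2^H$ and $M\ge CKH\ln H$, and let $n/M$ be sufficiently large in terms of $K,H,c$. Then there are a tree as above with at most $M$ nodes and a budget $m\in[n,Cn]$ such that, under bonus (1),*

$$\mathbb E\bar X_n-\mathbb E\bar X_m\ge\frac cC\left(\frac{KHM}{n\ln H}\right)^{1/4}.$$

For small budgets Theorem 1 allows a constant loss. Such a loss can be very slow to repair.

**Theorem 3.** *Fix $c>0$. For all large $k$, there is a Markov decision process with $O(k)$ states, horizon $k+1$ and at most $4k^8$ actions per state, on whose search tree bonus (1) behaves as follows.*

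1. *Uniformly random play has value $\mathbb E\bar X_1\ge1/4$.*
2. *With probability at least $1-e^{-k}$, for every $m\in[k^{4k},2^{2^k}]$, we have $\bar X_m\le0.22$, and the most visited root action ends the episode with reward at most $0.22$.*

## Proof Sketch of Theorem 1

**Key Idea.** Give each node a *floor*, a level below which its running mean never falls after time $n$. We show that a node's floor is nearly the visit-weighted average of its children's floors. Optimal values play no part.

**Step 1: Selection Phase.** An arm is pulled only if its index reaches the best floor among its siblings. Future visits therefore lose at most one bonus relative to that floor. Summing these losses directly gives a factor $H^{3/4}$. To obtain $H^{1/4}$, we use that a node pays the bonus only when it splits its visits. A decreasing potential in the visit count pays for these splits (Lemma 1).

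**Step 2: Transition Phase.** A chance node loses only through changes in its empirical transition frequencies. We bound their total effect by the number of outcomes seen so far (Lemmas 2 and 3).

**Step 3: Combining Results.** The losses add over the built tree, which has $M_n$ nodes and has received at most $Hn$ node visits.

**Conclusion.** The root's floor is close to $\bar X_n$, and every later root value lies above it.

## Practical Implications

The bounds in Theorem 1 are observable and hold at any stopping time. On a tree with $M$ nodes, the standard bonus needs

$$n=\tilde O\!\left(\frac{c^4KHM}{\varepsilon^4}+\frac{H(M+\ln(1/\delta))}{\varepsilon^2}\right)$$

simulations to ensure both $\bar X_m\ge\bar X_n-\varepsilon$ and $V(\pi_m)\ge V(\pi_n)-\varepsilon$ for all $m\ge n$.

No bound on the distance to the limit can give this. The chain studied by Orseau and Munos (2024) has $K=2$ and $M=O(H)$. There, coming within $1/(2H)$ of the limit takes $2^{2^{H-O(\log H)}}$ simulations with their polynomial bonus, and a tower of $\Omega(H)$ exponentials with the logarithmic one. For fixed $\delta$, Theorem 1 bounds the drawdown by $1/(2H)$ after $O(H^6)$ and $\tilde O(H^4)$ simulations, respectively.

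The drawdown also has lighter tails than the regret. On a finite tree and for fixed $\varepsilon>0$, Theorem 1 gives $\mathbb P(\mathrm{Drop}_n>\varepsilon)\le e^{-\Omega(n\varepsilon^2/H)}$ for large $n$. For comparison, run (1) on a fair coin and an arm paying $1/4$. If the first $\lceil16c^2\sqrt n\rceil$ flips are zero, the coin is not chosen again by time $n$. The regret is therefore at least $1/4$ with probability $2^{-O(\sqrt n)}$ or more.

## Related Work

Convergence with polynomial bonuses was established by Shah et al. (2020), and for stochastic trees by Dam, Maillard, and Kaufmann (2024) and Cömer et al. (2025). Recent extensions cover partial observability (Kong and Indelman 2026) and graph search (Tran et al. 2026). These results bound the distance to a limit. We know of no earlier drawdown bound that applies before convergence.

Coquelin and Munos (2007) and Orseau and Munos (2024) showed that convergence can be extremely slow. Both of our lower bounds use their observation that each level of a chain can square a delay. Their results concern an optimum that is found late, whereas ours concern value that was reached and then lost.

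Nguyen and Ramanujan (2024) showed that more search can worsen the decisions of UCT in two-player games. Danihelka et al. (2022) noted that AlphaZero's search can fail to improve its policy at small budgets. Our sampling bound uses standard tools: time-uniform Hoeffding bounds (see Howard et al. 2020) and the sample compression argument of Littlestone and Warmuth (1986).

## Discussion and Conclusion

MCTS retains the value it has reached once its budget is large relative to the tree it has built. This does not rely on convergence, since Theorem 1 also covers the zero bonus, which need not find the optimum.

The results have limits. They concern the root value and the visit-count policy, and they do not cover an agent that discards its tree and replans after every move. We do not claim that the bounds are informative at the budgets of the FrozenLake experiment. The constants in the lower bounds are large, and sharpness is proved only for the leading term of the standard bonus. The proof also needs fixed transition probabilities, so it does not extend to an adapting opponent.

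## A. List of Symbols

| Symbol | Meaning |
|---|---|
| $N_v$ | Visits to $v$ in the first $n$ simulations |
| $L_v,\ D_v$ | Floor and deficit of $v$ |
| $d_v(N)$ | Largest later change of the empirical mean or distribution at $v$ |
| $E_n$ | Total sampling loss |
| $\Gamma_x$ | Exploration loss at a decision node |
| $\varphi,\ \theta,\ \rho$ | The potential and its two parameters |

Other symbols are local to the proof in which they appear.

## B. Proof of Theorem 1

Fix a run and a time $n$. For $\theta\in[0,1]$ and $\rho>0$, let

$$\varphi(t)=\frac{\theta\rho}{\rho+\sqrt t}.$$

This function is convex, nonincreasing and lies in $[0,\theta]$. We take $\theta>0$ for part 1 and $\theta=0$ for parts 2 and 3.

If $N_v\ge1$, let $L_v$ be the infimum of $\bar X_{v,t}-\varphi(t)$ over the counts $t\ge N_v$ that $v$ ever attains. If $N_v=0$, let $L_v=-\theta$. In both cases $L_v\in[-\theta,1]$, and

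$$\bar X_{v,t}\ge L_v+\varphi(t)\quad\text{for every attained }t\ge\max(N_v,1). \tag{2}$$

Define the deficit $D_v=S_v(N_v)-N_vL_v$. It vanishes at unvisited nodes, and $\mathrm{Drop}_n\le D_{\mathrm{root}}/n$.

### Selection

**Lemma 1.** *A visited decision node $x$ with arms $i$ satisfies $D_x\le\sum_iD_i+K_x+\Gamma_x$. In parts 1, 2 and 3, respectively, $\Gamma_x$ equals*

$$\frac{c^2K_x}{\theta}\Big(\rho+\frac{N_x}\rho\Big),\qquad c\sqrt{K_xN_x\ln(2N_x)},\qquad cK_x^{1-\eta}N_x^{1-\kappa}.$$

*Proof.* Write $N=N_x$ and $\bar L=\sum_iN_iL_i/N$. Let $*$ maximize $L_i$ among the arms with $N_i\ge1$. Fix an attained count $t\ge N$, let $T_i$ be the arm counts at that moment, and put $u=L_*+\varphi(T_*)$. By (2), $u\le1$.

Call an arm $i\ne*$ *active* if $T_i>N_i$ and *idle* otherwise. Let $U$ be the sum of $T_i$ over the active arms.

Consider an active arm with $T_i\ge2$. Just before its last pull, $x$ had $\tau\in[N,t)$ visits and $*$ had between $N_*$ and $T_*$ pulls. By (2), the index of $*$ was at least $u$, and hence so was the index of $i$. With $e_i=(T_i-1)B_{\tau,T_i-1}$, this gives

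$$S_i(T_i)\ge S_i(T_i-1)\ge T_iu-1-e_i.$$

The same bound holds for $T_i=1$ with $e_i=0$.

We also have $S_*(T_*)\ge T_*u$, and each idle arm contributes at least $N_i(L_i+\varphi(t))$. Moreover,

$$\sum_{i\text{ idle}}N_i(L_*-L_i)\le N(L_*-\bar L)\le t(L_*-\bar L).$$

Summing over all arms therefore yields

$$S_x(t)\ge t\big(\bar L+\varphi(t)\big)-K_x-\Big[\sum_{i\text{ active}}e_i-(T_*+U)\big(\varphi(T_*)-\varphi(t)\big)\Big]. \tag{3}$$

In part 1, Cauchy–Schwarz gives $\sum e_i\le ct^{1/4}\sqrt{K_xU}$. Since $T_*+U\le t$, we have $(T_*+U)(t-T_*)\ge Ut$. By convexity,

$$(T_*+U)\big(\varphi(T_*)-\varphi(t)\big)\ge Uw,\qquad w=t|\varphi'(t)|=\frac{\theta\rho\sqrt t}{2(\rho+\sqrt t)^2}.$$

The bracket in (3) is thus at most

$$ct^{1/4}\sqrt{K_xU}-Uw\le\frac{c^2K_x\sqrt t}{4w}\le\frac{c^2K_x}\theta\Big(\rho+\frac t\rho\Big).$$

In parts 2 and 3, $\varphi=0$, and concavity bounds the bracket by $c\sqrt{K_xt\ln(2t)}$ and $cK_x^{1-\eta}t^{1-\kappa}$, respectively.

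Each of the three bounds, divided by $t$, is nonincreasing over the positive integers. Hence $L_x\ge\bar L-(K_x+\Gamma_x)/N$. Since $S_x(N)=\sum_iS_i(N_i)$, the lemma follows. ∎

### Non-deterministic Transitions

Equip each chance node and each leaf with an infinite i.i.d. sequence of draws, read in order.

- For a leaf, let $d_v(N)=\sup_{s\ge N}|\bar X_{v,N}-\bar X_{v,s}|$.
- For a chance node, let $\hat p(s)$ be the empirical distribution of its first $s$ draws, and let $d_v(N)=\sup_{s\ge N}\mathrm{TV}(\hat p(N),\hat p(s))$, where TV is total variation distance.

Put $E_n=\sum_vN_vd_v(N_v)$, summed over the visited chance nodes and leaves.

**Lemma 2.** *A visited leaf satisfies $D_v\le N_v(\theta+d_v(N_v))$. A visited chance node with children $j$ satisfies $D_v\le\sum_jD_j+2N_vd_v(N_v)$.*

*Proof.* The first claim follows from $\varphi\le\theta$. At a chance node with $s\ge N_v$ visits, each child has at most $s$ visits. By (2),

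$$\bar X_{v,s}-\varphi(s)\ge\sum_j\hat p_j(s)L_j\ge\sum_j\hat p_j(N_v)L_j-2d_v(N_v),$$

because all $L_j$ lie in $[-1,1]$. Take the infimum over $s$ and multiply by $N_v$. ∎

**Lemma 3.** *With probability at least $1-\delta$, we have $E_n\le M_n+\sqrt{10}\,n\nu_n$ for all $n$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $1/\delta$ with probability at most $\delta$.

Let $\xi_1,\xi_2,\dots$ be independent and centered, each with range at most 1. By Hoeffding's lemma, $\exp(4u\sum_{i\le s}\xi_i-2u^2s)$ is a supermartingale. Applying Ville's inequality to $\pm\xi_i$ gives

$$\mathbb P\Big(\exists s\ge N:\ \Big|\sum_{i\le s}\xi_i\Big|\ge su\Big)\le2e^{-2Nu^2}. \tag{4}$$

*One node.* Let $k_v(N)$ be the number of distinct outcomes in the first $N$ draws of a chance node, and let $k_v(N)=0$ at a leaf. Let $Z_v$ be the least $z\ge0$ such that

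$$Nd_v(N)\le k_v(N)+\sqrt{2N\big(z+(k_v(N)+2)\ln(2N)\big)}\quad\text{for all }N. \tag{5}$$

We claim that $\mathbb P(Z_v>z)\le e^{-z}$. At a leaf, apply (4) with $2Nu^2=z+2\ln(2N)$ and sum over $N$. The total failure probability is at most $e^{-z}\pi^2/12$.

At a chance node with draws $Y_i$, a nonzero distance $\mathrm{TV}(\hat p(N),\hat p(s))$ equals $\hat p_A(N)-\hat p_A(s)$ for a set $A$ of outcomes seen in the first $N$ draws. Thus $A=\{Y_i:i\in I\}$ for some $I\subseteq\{1,\dots,N\}$ of size $k$, where $1\le k\le k_v(N)$.

Fix $I$ and condition on $(Y_i)_{i\in I}$. Set $\xi_i=0$ for $i\in I$ and $\xi_i=\mathbf 1\{Y_i\in A\}-p(A)$ otherwise. Outside the event in (4),

$$\hat p_A(N)-\hat p_A(s)\le k/N+2u\quad\text{for all }s\ge N.$$

Take $2Nu^2=z+(k+2)\ln(2N)$. A union bound over $N$ and $I$ costs at most

$$\sum_{N\ge1}\sum_{k\ge1}N^k\cdot2e^{-z}(2N)^{-k-2}=\frac{\pi^2}{12}e^{-z}.$$

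This proves the claim, and so $\mathbb Ee^{Z_v/2}\le2$.

*All nodes.* List the chance nodes and leaves as $v_1,v_2,\dots$ in order of first visit. The identity of $v_{j+1}$ is determined by the tie-breaking randomness and the full draw sequences of $v_1,\dots,v_j$. Given these, its own sequence still has its original law.

Hence $\prod_{i\le j}(e^{Z_{v_i}/2}/2)$, stopped if the list ends, is a supermartingale. With probability at least $1-\delta$,

$$\sum_{i\le j}Z_{v_i}\le2j\ln2+2\ln(1/\delta)\quad\text{for all }j.$$

At time $n$, at most $M_n$ of these nodes have been visited. Also $\sum_vk_v(N_v)\le M_n$ and $\sum_vN_v\le Hn$. Summing (5) and applying Cauchy–Schwarz gives

$$E_n\le M_n+\sqrt{2Hn\big(5M_n\ln(2n)+2\ln(1/\delta)\big)}\le M_n+\sqrt{10}\,n\nu_n.\qquad∎$$

### Induction Over Layers

Work on the event of Lemma 3. All claims are trivial if $\nu_n>1$. Otherwise $M_n/n\le\nu_n^2\le\nu_n$, and so $E_n\le4.2\,n\nu_n$.

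Apply Lemmas 1 and 2 from the leaves upward. The leaf counts sum to $n$, and $\sum_xK_x\le M_n$ over the visited decision nodes. Therefore

$$\mathrm{Drop}_n\le\theta+\frac1n\sum_x\Gamma_x+\frac{M_n+2E_n}n\le\theta+\frac1n\sum_x\Gamma_x+10\nu_n.$$

*Part 1.* We have $\sum_x\Gamma_x\le(c^2/\theta)(\rho M_n+KHn/\rho)$. Lemmas 1 and 2 hold on every run, so we may choose

$$\rho=\sqrt{KHn/M_n},\qquad\theta=\sqrt2\,c\,(KHM_n/n)^{1/4}.$$

If $\theta>1$, the claim is trivial. Otherwise $\theta+\frac1n\sum_x\Gamma_x\le2\theta$, and $2\sqrt2<3$.

*Part 2.* Cauchy–Schwarz gives $\sum_x\Gamma_x\le c\sqrt{M_nHn\ln(2n)}\le cn\nu_n$.

*Part 3.* Since $K_x^{1-\eta}\le K^aK_x^\kappa$, Hölder's inequality gives $\sum_x\Gamma_x\le cK^aM_n^\kappa(Hn)^{1-\kappa}$.

*Part 4.* Let $V_v$ be the value of $\pi_n$ from $v$, and put $r_v=S_v(N_v)-N_vV_v$. At a decision node, $r_v$ is the sum of the children's terms. At a visited chance node, it is that sum plus $N_v\sum_j(\hat p_j(N_v)-p_j)V_j$.

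Letting $s\to\infty$ in the definition of $d_v$ shows that, almost surely, the extra term is at most $N_vd_v(N_v)$ in absolute value. The same bound holds for $r_v$ at a leaf. Hence $|r_{\mathrm{root}}|\le E_n\le5n\nu_n$. ∎

## C. Proof of Theorem 2

We build arms that look poor until a chosen time and then become nearly optimal. When many of them wake together, they draw visits away from the best leaf.

Every leaf has a constant reward $1-c\cdot\text{loss}$ with a nonnegative loss. After shifting and rescaling, an arm's index is $t^{1/4}/\sqrt s$ minus its mean loss.

### Arms That Wake at a Chosen Time

For a tree without chance nodes, let $R(t)$ be the total loss of its first $t$ visits. Let $\beta$ be the supremum of $R(t)/\sqrt t$ over all $t$ and all ways of breaking ties. Call the tree an *$(A,b)$-sleeper* if $b\le\beta\le128b$ and there is an integer $\sigma\ge1$ such that, however ties are broken,

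$$\sqrt\sigma\le b^2/A,\qquad R(\sigma)\ge\beta\sqrt\sigma/2.$$

As an arm of a node with $t$ visits, a sleeper has two properties.

- **Asleep.** If $t^{1/4}\le\beta/4$, its index at exactly $\sigma$ pulls is at most $-\beta/(4\sqrt\sigma)\le-A/(4b)$.
- **Awake.** Its index at any $s\ge1$ pulls is at least $(t^{1/4}-\beta)/\sqrt s$.

**Lemma 4.** *Let $k=2^{47}$, let $\ell\ge0$ be an integer, and let $2^{40}\le A\le2^{40+2^\ell}$. For all $b$ large enough in terms of $A$ and $\ell$, there is an $(A,b)$-sleeper consisting of a chain of $\ell$ two-armed nodes above one $(k+1)$-armed node. Its losses are at most $2^{31\ell+7}A/b$, and $R(t)$ does not depend on tie-breaking for $t\ge t_\ell=2^\ell(k+1)$.*

*Proof.* We use induction on $\ell$.

*Induction start.* Take one good leaf of loss 0 and $k$ bad leaves of loss $g\in[k/(2b),2k/(3b)]$. The good arm has positive index, so each bad arm has at most $\sqrt t/g^2+1$ pulls after $t$ visits. For large $b$, this gives $\beta\le1.1k/g$.

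Let $\sigma=\lceil(10k/g^2)^2\rceil$. By time $\sigma$, the bad arms have at most $\sigma/10+k$ pulls in total. Just before its last pull up to that time, the good arm therefore has at least $0.81\sigma$ pulls and index at most $g/100$.

At that moment each bad count $s$ satisfies $(0.81\sigma)^{1/4}/\sqrt s\le1.01g$, so $s\ge0.8\sqrt\sigma/g^2$. Hence

$$R(\sigma)\ge0.8k\sqrt\sigma/g\ge\beta\sqrt\sigma/2,\qquad 1.2b\le\beta\le2.2b.$$

Also $\sqrt\sigma\le44b^2/k\le b^2/A$ and $g\le2^7A/b$.

After the first $k+1$ visits, ties between bad arms do not affect $R$. Ties between the good arm and a bad arm occur for only countably many $g$, which we avoid.

*Induction step.* Put $A_0=2^{20}\sqrt A$ and $b_0=512b/A_0$. Take an $(A_0,b_0)$-sleeper for $\ell-1$, with parameters $\beta_0,\sigma_0$. Give a new root two arms: this sleeper, and an exit leaf of loss

$$g\in[64b/\beta_0^2,\ 100b/\beta_0^2].$$

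Then $g\le A_0/(4b_0)$ and $g\beta_0\ge2^{30}$. All losses are at most $2^{31(\ell-1)+7}A_0/b_0=2^{31\ell+7}A/b$.

The exit's index exceeds $-g$. By the asleep property, the sleeper gets at most $\sigma_0$ of the first $t^*=\lfloor\beta_0^4/256\rfloor$ visits. Since $\sigma_0\le\beta_0^4/A_0^2\le t^*/2$,

$$\beta\ge g\sqrt{t^*}/2\ge g\beta_0^2/64\ge b. \tag{6}$$

Once $t\ge\beta_0^4$, the sleeper's index is nonnegative. After any number $t$ of visits, the exit therefore has at most $\min(t,\beta_0^4)+\sqrt t/g^2+1$ pulls. Adding the sleeper's loss gives

$$R(t)\le g\min(t,\beta_0^4)+2\beta_0\sqrt t. \tag{7}$$

In particular, $\beta$ is finite. By (6), $2\beta_0\le\beta/8$, so (7) gives $\beta\le\frac87g\beta_0^2\le128b$.

Choose $\sigma$ with $R(\sigma)\ge\beta\sqrt\sigma/2$ for some way of breaking ties. By (7) and (6), $\frac38\beta\sqrt\sigma\le g\beta_0^4\le64\beta\beta_0^2$. Hence

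$$\sqrt\sigma\le256\beta_0^2\le2^{22}b_0^2=b^2/A.$$

It remains to remove the dependence on ties. All losses tend to zero as $b\to\infty$. For large $b$, an arm with fewer pulls is thus always preferred during the first $t_\ell$ visits, after which both arms have $t_{\ell-1}$ pulls.

From then on, both indices are functions of the counts. They tie for only countably many $g$, which we avoid. Finally, $\sigma\ge t_\ell$, because $R(t)/\sqrt t<b/2$ for $t<t_\ell$ when $b$ is large. ∎

### The Tree

Set

$$h=\lfloor H/2\rfloor,\qquad J=(K-1)h,\qquad\ell=\lceil2\log_2H\rceil,\qquad\lambda=2^{43}.$$

A *block* is a path of decision nodes $x_1,\dots,x_h$ that ends in a leaf of loss 0. Besides its path arm, $x_i$ has $K-1$ side arms. Each side arm is an $(A_i,b)$-sleeper with $\Delta$ added to all its losses, where

$$A_i=2^{40}\sqrt J\;2^{(31\ell+9)(h-i)}.$$

The condition $C\le K\le2^H$ makes $K$ and $H$ large. It also gives $\log_2A_1=O(H\ln H)\le2^\ell$, so Lemma 4 applies.

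A block has $Z=O(KH\ln H)$ nodes, a number that does not depend on $b$ or $\Delta$. The root is a chance node that chooses uniformly among $Q=\lfloor(M-1)/Z\rfloor$ blocks. The tree has at most $M$ nodes and height $h+\ell+3\le H$. Finally, set

$$N=n/Q,\qquad b=4(2N)^{1/4},\qquad\Delta=\tfrac14\sqrt J\,(2\lambda N)^{-1/4}.$$

Since $N\ge n/M$ is large, $b$ is large enough for Lemma 4, and all losses are at most $\min(1,1/c)$.

**Early loss.** Suppose a block has had at most $2N=(b/4)^4$ visits. A side arm of $x_i$ at exactly its count $\sigma$ has index at most $-\Delta-A_i/(4b)$. By the choice of the $A_i$, every loss below the path arm of $x_i$ is at most $\Delta+A_i/(4b)$. The path arm thus has a strictly larger index, and no side arm passes its count $\sigma$.

The total loss of the block is therefore at most

$$J\Big(\frac{\Delta b^4}{A_h^2}+\frac{128b^3}{A_h}\Big)=\Delta N\big(2^{-71}+2^{-24}\lambda^{1/4}\big)\le\frac{\Delta N}{100}.$$

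**Late loss.** Suppose a block has had $t\in[\lambda N/2,2\lambda N]$ visits. We claim that at least $t/4$ of them entered side arms.

If not, some side arm has fewer than $t/(4J)$ pulls, while the path arm at the same node has more than $3t/4$. Just before that path arm's last pull, it had at least $t/2$ pulls and the node had $\tau\ge t/2$ visits. Its index was then at most $\tau^{1/4}\sqrt{2/t}$.

Since $\tau^{1/4}\ge256b\ge2\beta$, the awake property gives the side arm an index of at least $-\Delta+\tau^{1/4}\sqrt{J/t}$. Comparing the two indices,

$$\Delta\ge(t/2)^{1/4}t^{-1/2}(\sqrt J-\sqrt2)>\tfrac14\sqrt J\,t^{-1/4}\ge\Delta,$$

a contradiction. The block has therefore lost at least $\Delta t/4\ge\Delta\lambda N/8$.

**Averaging.** After $n$ simulations, a block's count $T$ is binomial with mean $N$ and variance at most $N$. Since $T\mathbf 1\{T>2N\}\le2(T-N)^2/N$, the expected mean loss at the root is at most $\Delta/100+2/N$.

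After $m=\lambda n$ simulations, Chebyshev's inequality puts a block's count in $[\lambda N/2,2\lambda N]$ with probability at least $1/2$. The expected mean loss is then at least $\Delta/16$. For large $N$,

$$\mathbb E\bar X_n-\mathbb E\bar X_m\ge\frac{c\Delta}{32}=\Omega\Big(c\,(J^2Q/n)^{1/4}\Big).$$

Since $J^2Q=\Omega(KHM/\ln H)$, the theorem follows. ∎

## D. Proof of Theorem 3

We first create a short dip in a running mean, and then use a chain to prolong it. Throughout, $k$ is large in terms of $c$.

### The Dip

Let $q=k^8$. State $x_0$ has $2q$ safe actions that pay $1/1000$. It also has $2q$ risky actions, each leading to terminal reward 0 or 1 with equal probability. Uniform play from $x_0$ has value $0.2505$.

The first $4q$ visits try every arm once. For $t\ge4q$ we have $ct^{1/4}(1-2^{-1/2})>1$. The next $4q$ visits are therefore second pulls, made in decreasing order of first reward.

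Let $W$ be the number of risky arms whose first reward was 1. The first $7q$ visits then contain $2q+\max(q,W)$ coin flips and at most $4q$ safe pulls. By Hoeffding's inequality, except with probability $e^{-\Omega(q)}$, we have $W\le1.001q$ and at most $1.505q$ ones among the first $\lfloor3.001q\rfloor$ flips. In that case,

$$\bar X_{x_0,7q}\le1.509/7<0.216. \tag{8}$$

### The Chain

Put $g=1/(1000k)$ and $u_j=0.216+2jg$. For $1\le j\le k$, state $x_j$ has $k^2-1$ forward actions leading to $x_{j-1}$, and one exit with terminal reward $u_{j-1}+g$. The root is $x_k$.

The first simulation plays uniformly, and its expected reward is at least $0.2505(1-k^{-2})^k\ge1/4$. This proves part 1.

The search tree has at most $k^{2k}$ copies of $x_0$, each driven by its own randomness. With probability at least $1-e^{-k}$, every copy that reaches $7q$ visits satisfies (8). Work on this event and define

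$$a_j=7q(k^2/g)^j,\qquad b_0=7q,\qquad b_j=(\omega b_{j-1})^2,\qquad\omega=\frac{g^2}{2c^2}.$$

We have $\omega^2b_j=(\omega^2b_0)^{2^j}$ and $\omega^2b_0=\Theta(k^4)\ge k^2/g$. It follows that $a_j\le b_j$ for all $j$ and that $b_k\ge2^{2^k}$. Also $a_k\le k^{4k}$.

We show by induction that every copy of $x_j$ has mean at most $u_j$ at every attained count $t\in[a_j,b_j]$. The case $j=0$ is (8). For $j\ge1$, let

$$s=\max\big(a_{j-1},\lceil c^2\sqrt t/g^2\rceil\big).$$

Since $c^2\sqrt t/g^2\le b_{j-1}/2$, we have $s\in[a_{j-1},b_{j-1}]$. Up to time $t$, a forward arm with exactly $s$ pulls thus has index at most $u_{j-1}+g$. The exit's index is strictly larger, so no forward arm gets more than $s$ pulls.

Next, $k^2s\le gt$. For the first term in $s$ this follows from $t\ge a_j$, and for the second from $t\ge a_1\ge k^{11}$. The exit therefore receives at least a fraction $1-g$ of the visits, and the mean is at most $u_{j-1}+2g=u_j$.

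At the root, the exit is the most visited action for every $m\in[a_k,b_k]$. Both its reward and $\bar X_m$ are at most $u_k=0.218$, which proves part 2. ∎
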